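\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ber}{\mathsf{Bernoulli}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{Optimal linear sketches for clustering\\ two-community block models of superlogarithmic degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixon and Xie recover two planted communities from a subsample of the graph that shrinks as the signal grows.
Their subsample is a linear sketch, and we ask how much further any linear map can compress.
Consider the stochastic block model with independent uniform labels, edge probabilities $q<p$ with $p+q\leq1$, and signal strength $c>2$, where $c=2$ is the exact recovery threshold.
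For average degree $\omega(\log n)$, we prove that the best compression ratio permitting exact recovery with high probability is $2/c$, among linear sketches over all abelian groups.
For $p=(\alpha\log n)/n$ and $q=(\beta\log n)/n$ with $\alpha<3\beta$, this ratio is optimal up to a factor that is less than $16$ and tends to $1$ as $\alpha/\beta\to1$.
The proof uses a sharp inequality: per bit of entropy, no linear function of i.i.d.\ bits explains more of their variance than a subsample does.
\end{abstract}

\section{Introduction}

A graph with pronounced communities holds more evidence than one needs to find them, so one may discard part of it before clustering.
Mixon and Xie~\cite{MX} made this quantitative in support of their thesis that additional signal should lower the cost of clustering.
They sample a set of vertices, cluster it by semidefinite programming, and place every other vertex by a majority vote of its sampled neighbors.
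They proved that a sampling rate inversely proportional to the signal suffices, and they conjectured a constant that Abdalla and Bandeira later established.

\begin{proposition}[\cite{AB}]
\label{prop.ab}
Draw a stochastic block model with two communities of size $n/2$ and edge probabilities $p=(\alpha\log n)/n$ and $q=(\beta\log n)/n$, where $\alpha>\beta>0$.
If vertices are sampled at a rate $\gamma>2/(\sqrt\alpha-\sqrt\beta)^2$, then the above procedure, with a suitable semidefinite program, recovers both communities with probability $1-o(1)$.
\end{proposition}

Subsampling is the simplest of the many linear maps that are used for sketching.
One could instead multiply the adjacency matrix by random matrices, contract groups of vertices, or hash the edges as in~\cite{AGM}.
These maps see every edge, so they might conceivably compress much further.
The purpose of this paper is to determine when the following principle holds:
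\begin{center}
\textit{For exact recovery, no linear sketch is smaller than a subsample.}
\end{center}

We first fix the \textbf{model}.
Draw labels $\sigma\in\{\pm1\}^n$ uniformly at random, so that the communities are only approximately balanced.
For each of the $N:=\binom n2$ pairs $e=ij$, put $\sigma_e:=\sigma_i\sigma_j$.
Given $\sigma$, the adjacency entries $A_e$ are independent Bernoulli variables with mean $p$ if $\sigma_e=1$ and mean $q$ otherwise.
We assume throughout that $0<q<p$, that $\mu:=\frac{p+q}{2}\leq\frac12$, and that
\begin{equation}
\label{eq.signal}
\Delta:=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2=(c+o(1))\frac{\log n}{n}
\end{equation}
for a constant $c>2$, which we call the signal strength.
Exact recovery means returning $\sigma$ or $-\sigma$.
When the whole graph is available, its threshold is $c=2$~\cite{ABH,MNS}.
In the scaling of Proposition~\ref{prop.ab}, we have $c=(\sqrt\alpha-\sqrt\beta)^2$.

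A \textbf{linear sketch} is a map
\[
A\mapsto\sum_eA_eg_e,
\]
where the $g_e$ belong to any abelian group.
They may be random, provided they are independent of $(\sigma,A)$.
The decoder receives the sum, knows $p$, $q$ and the $g_e$, and has unlimited computing power.
Let $h$ denote the binary entropy function; all logarithms are natural.
A graph of density $\mu$ takes about $Nh(\mu)$ nats to store, and so we say that a sketch has \textbf{rate} $\gamma$ if it takes at most $\exp(\gamma Nh(\mu))$ values on $\{0,1\}^N$.

Our main result (Theorem~\ref{thm.main}) shows that the optimal rate is exactly $2/c$ whenever $np/\log n\to\infty$.
In the logarithmic regime with $\alpha<3\beta$, it shows that $2/c$ is optimal up to an explicit factor that is less than $16$ and tends to $1$ as $\alpha/\beta\to1$.
Thus the constant that Mixon and Xie proposed for one algorithm governs all linear sketches.
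Their algorithm reads the pairs that meet the sampled set, which make up a fraction $2\gamma-\gamma^2$ of all pairs.
At $\gamma=2/c$, this is less than twice the rate $2/c$.

Earlier lower bounds either restrict the sketch or do not track constants.
Yun, Lelarge and Prouti\`ere~\cite{YLP} treat sampled columns, and Basu et al.~\cite{BMOT} treat subsampled graphs and limited queries.
Li and Woodruff~\cite{LW} find the order of the number of real measurements needed to detect a spike in a Gaussian matrix.
Communication arguments bound sketches and streaming algorithms for detecting planted structures, up to logarithmic factors~\cite{RWYZ,GHPS}.
We know of no earlier sharp constant for community recovery from arbitrary linear sketches.
The constant depends on linearity: we will see that a nonlinear encoder can beat it while reading only $15$ entries at a time.

Section~2 attains the rate $2/c$ by a standard argument.
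Section~3 bounds the variance that a linear sketch can explain, and Section~4 shows that a decoder is unreliable when one vertex has no preference between the communities.
In Section~5, we prove that a small sketch cannot notice such a vertex, which gives the main result.
Section~6 lists what remains open.

\section{Exact recovery from sampled pairs}

An entry $A_{ij}$ carries evidence about both of its endpoints, whereas a vote uses it for only one.
Sampling pairs in place of vertices removes this waste.
Recovery from sampled pairs is well understood (see~\cite{ABBS,ABH}), and we include the short proof in order to cover every density.

\begin{lemma}
\label{lem.upper}
For every $\gamma>2/c$, some random linear sketch of rate $\gamma$ permits exact recovery with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Fix $\gamma'$ with $2/c<\gamma'<\min(\gamma,1)$, and let $K$ contain each pair independently with probability $\gamma'$.
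The $A_e$ are pairwise independent with mean $\mu$.
By Chebyshev's inequality, with probability $1-o(1)$ the vector $A_K$ has length $(\gamma'+o(1))N$ and at most $(1+o(1))\mu|K|$ ones.
There are at most $\exp((\gamma'+o(1))Nh(\mu))$ such vectors.
Multiply $A_K$ by a uniformly random matrix over $\mathbb{F}_2$ with $\lfloor\gamma Nh(\mu)/\log2\rfloor$ rows.
This is a linear sketch of rate $\gamma$, and by the union bound, it identifies $A_K$ among these vectors with probability $1-o(1)$.

Next, maximize the likelihood of $A_K$.
The Bhattacharyya coefficient of $\Ber(p)$ and $\Ber(q)$ is $1-\Delta/2$.
A labeling at distance $r\leq n/2$ from $\sigma$ changes $r(n-r)$ of the $\sigma_e$, so it is at least as likely as $\sigma$ with probability at most
\begin{equation}
\label{eq.bhat}
(1-\gamma'\Delta/2)^{r(n-r)}\leq n^{-(1+\eta)r(1-r/n)}
\end{equation}
for some fixed $\eta\in(0,1)$ and all large $n$.
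In the union bound, the distances $r\leq\eta n/4$ contribute at most $\sum_{r\geq1}n^{-\eta r/2}$, and the others contribute at most $2^nn^{-\eta n/8}$.
Both are $o(1)$.
\end{proof}

The same union bound shows that a little nonlinearity can bring the rate below $2/c$.

\begin{corollary}
\label{cor.hamming}
Suppose $p+q=1$ and $\frac{128}{49}<c<\frac{30}{11}$.
Split the entries of $A$ into blocks of length $15$, replace each block with the nearest word of the $[15,11]$ Hamming code, and keep any leftover entries.
This encoding has rate $\frac{11}{15}+o(1)<\frac2c$ and permits exact recovery with probability $1-o(1)$.
\end{corollary}

\begin{proof}
Write bits as signs and put $\theta:=p-q$, so that $\Delta=(1+o(1))\theta^2$.
The $16$ vectors nearest to a codeword $w$ have average $\frac78w$.
If $x$ lists the $\sigma_e$ in a block, then that block is encoded as $w$ with probability $2^{-11}(1+\frac78\theta\langle w,x\rangle+O(\theta^2))$.
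A uniform codeword has pairwise independent uniform coordinates.
Hence changing $s\geq1$ coordinates of $x$ gives Bhattacharyya coefficient $1-(1+o(1))\frac{49}{64}s\Delta/2$.
Multiplying over blocks gives \eqref{eq.bhat} for any fixed $\gamma'\in(\frac2c,\frac{49}{64})$.
\end{proof}

\section{The variance explained by a linear sketch}

The Hamming encoder explains $49/64$ of the variance of uniform bits while keeping only $11/15$ of their entropy.
In this section, we show that linear maps never enjoy such an advantage.

\begin{lemma}
\label{lem.variance}
Let $\xi_1,\ldots,\xi_N$ be independent $\Ber(\mu)$ variables with $0<\mu\leq\frac12$, let $g_1,\ldots,g_N$ belong to an abelian group, and put $S:=\sum_e\xi_eg_e$.
Then
\[
\sum_e\frac{\Var(\E[\xi_e|S])}{\mu(1-\mu)}\leq\frac{H(S)}{h(\mu)}.
\]
\end{lemma}

Equality holds when $S$ lists a subset of the bits.
The closest classical result is due to Ancheta~\cite{An}, who showed that for unbiased bits under Hamming distortion, linear encoders over $\mathbb{F}_2$ cannot improve on subsampling.
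Massey~\cite{Ma} asked about biased bits; to our recollection, a recent note of Y.~Wu settles that question over $\mathbb{F}_2$.
Lemma~\ref{lem.variance} concerns squared error and allows every abelian group.
Our proof averages out one summand at a time, as in the monotonicity of Fisher information~\cite{ABBN}, and it combines the chain rule with an influence inequality, as in~\cite{KKMPSU}.
We need some calculus first.

\begin{lemma}
\label{lem.calculus}
Put $\ell(x):=\frac{x\log(1/x)}{1-x}$ and $\Phi(x):=e^{\ell(x)+\ell(1-x)}$, extended continuously to $[0,1]$.
\begin{itemize}
\item[(a)]
The function $\Phi$ is concave, and $h(x)=x(1-x)\log\frac{\Phi(x)}{x(1-x)}$.
\item[(b)]
For $0<\mu\leq\frac12$, we have $\frac{h(\mu)}{\mu(1-\mu)}\geq\frac{\log((1-\mu)/\mu)}{1-2\mu}$, where the right side is $2$ at $\mu=\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
The identity in (a) follows by expanding.
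With $y:=1-x$, we have
\[
\ell'(x)=\sum_{j\geq0}\frac{y^j}{j+2},
\qquad
-\ell''(x)=\sum_{j\geq0}\frac{j+1}{j+3}\,y^j.
\]
The coefficient of $y^j$ in $\ell'(x)^2$ is $\sum_{i=0}^j\frac1{(i+2)(j-i+2)}\leq\frac{j+1}{2(j+2)}\leq\frac{j+1}{j+3}$, and so $\ell''+(\ell')^2\leq0$.
Since $\ell'>0$, it follows that
\[
\Phi''(x)/\Phi(x)=\ell''(x)+\ell''(1-x)+(\ell'(x)-\ell'(1-x))^2\leq0.
\]
For (b), note that $(1-2\mu)\frac{h(\mu)}{\mu(1-\mu)}-\log\frac{1-\mu}{\mu}=\ell(1-\mu)-\ell(\mu)\geq0$, and use continuity at $\mu=\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.variance}]
Put $C:=\frac{h(\mu)}{\mu(1-\mu)}$.
For $K\subseteq[N]$ and $e\in K$, define
\[
S_K:=\sum_{f\in K}\xi_fg_f,
\qquad
v_e(K):=\E(\xi_e-\E[\xi_e|S_K])^2.
\]
We claim that
\begin{equation}
\label{eq.local}
H(\xi_e|S_K)\leq Cv_e(K)+C\sum_{f\in K\setminus e}\big(v_e(K)-v_e(K\setminus f)\big).
\end{equation}
Write $\pi:=\E[\xi_e|S_K]$, $u:=|\xi_e-\pi|$ and $v:=v_e(K)=\E u^2=\E[\pi(1-\pi)]$.
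Let $\E_f$ and $\Var_f$ denote mean and variance over $\xi_f$ alone.
For $f\in K\setminus e$, the identity $S_K=S_{K\setminus f}+\xi_fg_f$ shows that $\E_f\pi$ is a function of $S_{K\setminus f}$.
Also, $|\xi_e-\E_f\pi|=\E_fu$, since $\xi_e$ determines the sign of $\xi_e-\pi$.
Using $\E_f\pi$ as an estimator of $\xi_e$ gives
\begin{equation}
\label{eq.drop}
v_e(K\setminus f)\leq\E(\E_fu)^2=v-\E\Var_fu.
\end{equation}
If $v=0$, then both sides of \eqref{eq.local} vanish, so assume $v>0$.
The log-sum inequality and Lemma~\ref{lem.calculus}(a) give
\begin{equation}
\label{eq.entropy}
H(\xi_e|S_K)=\E h(\pi)\leq v\log\frac{\E\Phi(\pi)}{v}\leq v\log\frac{\Phi(\mu)}v=Cv+v\log\frac{\mu(1-\mu)}{v}.
\end{equation}

To bound the last term, write $\Ent(u^2):=\E[u^2\log(u^2/\E u^2)]$.
The logarithmic Sobolev inequality for independent $\Ber(\mu)$ variables~\cite{DSC} states that
\[
\Ent(u^2)\leq\frac{\log((1-\mu)/\mu)}{1-2\mu}\sum_f\E\Var_fu,
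\]
and this constant is at most $C$ by Lemma~\ref{lem.calculus}(b).
Moreover, Jensen's inequality gives $\Ent(u^2)\geq\E u^2\cdot\log(\E u^2/(\E u)^2)$ for $u\geq0$, as in~\cite{FS}.
We apply both facts conditionally on $\xi_e$, and then use the log-sum inequality:
\[
C\sum_{f\in K\setminus e}\E\Var_fu
\geq\E\bigg[\E[u^2|\xi_e]\log\frac{\E[u^2|\xi_e]}{\E[u|\xi_e]^2}\bigg]
\geq v\log\frac{v}{\E\big[\E[u|\xi_e]^2\big]}
=v\log\frac{\mu(1-\mu)}{v}.
\]
The last step uses $\E[u|\xi_e=1]=v/\mu$ and $\E[u|\xi_e=0]=v/(1-\mu)$.
Together with \eqref{eq.drop} and \eqref{eq.entropy}, this proves \eqref{eq.local}.

Now put $\Psi(K):=C\sum_{e\in K}v_e(K)-H(\xi_K|S_K)$.
The chain rule and linearity give
\[
H(\xi_K|S_K)=H(\xi_e|S_K)+H(\xi_{K\setminus e}|S_{K\setminus e}).
\]
Summing \eqref{eq.local} over $e\in K$ therefore yields $\sum_{f\in K}(\Psi(K)-\Psi(K\setminus f))\geq0$.
Since $\Psi(\emptyset)=0$, induction on $|K|$ shows that $\Psi\geq0$.
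For $K=[N]$, this reads
\[
Nh(\mu)-H(S)\leq C\sum_e\big(\mu(1-\mu)-\Var(\E[\xi_e|S])\big),
\]
which rearranges to the result.
\end{proof}

\section{The block model with a neutral vertex}

Lemma~\ref{lem.variance} concerns pure noise, while our sketch is applied to a graph with communities.
To connect the two, we place all of the signal on a random set of pairs, whose contribution to the sketch separates by linearity.
Put
\[
\theta:=\frac{p-q}{p+q},
\qquad
\tau:=\frac{\theta}{1-\theta}=\frac{p-q}{2q},
\]
and assume $\tau<1$.
Under the measure $\PP$, draw independently the labels $\sigma$, a vector $\xi$ of $N$ independent $\Ber(\mu)$ variables, a set $\Omega$ that contains each pair independently with probability $\theta$, and auxiliary randomness $U$.
Given these, draw independent $\zeta_e\sim\Ber(\mu(1+\sigma_e))$, and put
\[
A_e:=\zeta_e\quad\text{if }e\in\Omega,
\qquad
A_e:=\xi_e\quad\text{if }e\notin\Omega.
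\]
Given $\sigma$, the $A_e$ are independent with means $\mu(1+\theta\sigma_e)$, so this is our block model.

Fix a deterministic linear sketch and decoder, and let $\mathcal F$ be the event that exact recovery fails.
The sketch of $A$ equals
\begin{equation}
\label{eq.split}
S+\sum_{e\in\Omega}\zeta_eg_e,
\qquad\text{where}\qquad
S:=\sum_{e\notin\Omega}\xi_eg_e.
\end{equation}
A \textbf{record} is a finitely valued function $R$ of $(\xi,\Omega,U)$ that determines $(\Omega,S)$.
Under $\PP$, every record is independent of $\sigma$.

For each vertex $i$, define $\PP_i$ in the same way as $\PP$, except that $\xi_{ij}\sim\Ber(\mu(1-\tau\sigma_{ij}))$ for every $j\neq i$.
This cancels the signal at $i$: given $\sigma$, the entry $A_{ij}$ has mean
\[
\theta\mu(1+\sigma_{ij})+(1-\theta)\mu(1-\tau\sigma_{ij})=\mu.
\]
The likelihood ratio is
\begin{equation}
\label{eq.lr}
\frac{d\PP_i}{d\PP}=\prod_{j\neq i}(1+\sigma_{ij}Z_{ij}),
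\qquad
Z_e:=-\tau\,\frac{\xi_e-\mu}{1-\mu}\in[-\tau,\tau].
\end{equation}
Hence $(\xi,\Omega,U)$ has the same law under $\PP_i$ as under $\PP$.
Given this triple, under $\PP_i$ the signs $\sigma_i$ and $(\sigma_{ij})_{j\neq i}$ are independent with means $0$ and $(Z_{ij})_{j\neq i}$.

Under $\PP_i$, the decoder can only guess the label of $i$.
We need this to persist on events defined by a record.

\begin{lemma}
\label{lem.neutral}
If the event $\mathcal W$ is determined by $(\xi,\Omega,U)$, then
$\PP_i(\mathcal W\cap\mathcal F)\geq\frac12\PP(\mathcal W)-\frac14\sqrt\tau$.
\end{lemma}

\begin{proof}
We work under $\PP_i$ throughout.
Let $B$ consist of $U$, the entries $(A_{ij})_{j\neq i}$, and the restrictions of $\xi$ and $\Omega$ to pairs that avoid $i$.
Then $B$ is independent of $\sigma$.
Furthermore, $\sigma_i$ is independent of $(A,B,(\sigma_j)_{j\neq i})$, and so $\PP_i(\mathcal F|B)\geq\frac12$.

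Put $Y_j:=(\xi_{ij},1_{\{ij\in\Omega\}})$.
Given $(B,\sigma)$, the event $\mathcal W$ depends only on the $Y_j$, while $\mathcal F$ depends only on the $\zeta_e$ with $i\notin e$.
These events are therefore conditionally independent.
With $\psi:=\PP_i(\mathcal W|B,\sigma)$ and $\chi:=\PP_i(\mathcal F|B,\sigma)\in[0,1]$, Cauchy--Schwarz gives
\begin{equation}
\label{eq.cov}
\PP_i(\mathcal W\cap\mathcal F|B)=\E[\psi\chi|B]\geq\tfrac12\PP_i(\mathcal W|B)-\tfrac12\sqrt{\Var(\psi|B)}.
\end{equation}

Given $B$, the pairs $(\sigma_{ij},Y_j)$ are independent of one another and of $\sigma_i$, and each $\sigma_{ij}$ is uniform.
After averaging over $\sigma_{ij}$, the entry $A_{ij}$ has mean $\mu$ whether or not $ij\in\Omega$, so $\PP_i\{ij\in\Omega|B\}=\theta$.
When $ij\notin\Omega$, we have $\E[\sigma_{ij}|Y_j,B]=Z_{ij}$.
The squared maximal correlation of $\sigma_{ij}$ and $Y_j$ given $B$ is thus
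\[
\E\big[\E[\sigma_{ij}|Y_j,B]^2\big|B\big]\leq\theta+(1-\theta)\tau^2=\tau.
\]
For independent pairs, the maximal correlation between the two vectors equals the largest maximal correlation of a single pair~\cite{Wi}.
Hence $\Var(\psi|B)\leq\tau\Var(1_{\mathcal W}|B)\leq\tau/4$.
Averaging \eqref{eq.cov} and recalling that $\PP_i(\mathcal W)=\PP(\mathcal W)$ finishes the proof.
\end{proof}

\section{Main result}

We can now determine how small a linear sketch may be.

\begin{theorem}[main result]
\label{thm.main}
Consider the stochastic block model with independent uniform labels, where $0<q<p$, $p+q\leq1$, and \eqref{eq.signal} holds with $c>2$.
Fix $\gamma>0$.
\begin{itemize}
\item[(a)]
If $\gamma>2/c$, then some linear sketch of rate $\gamma$ permits exact recovery with probability $1-o(1)$.
\item[(b)]
Suppose $\frac{p-q}{2q}\to\tau_0\in[0,1)$ and
\[
\gamma<\frac2c\cdot\frac{1-\sqrt{\tau_0}/2}{(1+\tau_0)^2(1+\tau_0^2)}.
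\]
Then there exists $\delta=\delta(\gamma,c,\tau_0)>0$ such that for every linear sketch of rate $\gamma$, every decoder fails with probability at least $\delta-o(1)$.
\end{itemize}
If $np/\log n\to\infty$, then $\tau_0=0$, and the two bounds meet at $\gamma=2/c$.
\end{theorem}

In the logarithmic regime, $\tau_0=(\alpha-\beta)/(2\beta)$, so (b) applies when $\alpha<3\beta$.
The factor that multiplies $2/c$ then exceeds $1/16$.

For the rest of this section, assume $\tau\to\tau_0<1$ and put $b:=(1+\tau_0)^2c$.
Applying $(\sqrt x+\sqrt y)^2\leq2(x+y)$ to both terms of \eqref{eq.signal} gives
\begin{equation}
\label{eq.theta}
\Delta\geq\frac{(p-q)^2}{4\mu(1-\mu)}=\frac{\theta^2\mu}{1-\mu}.
\end{equation}
Since $\tau=(1+\tau)\theta$, it follows that
\begin{equation}
\label{eq.energy}
n\,\E Z_e^2=\frac{n\tau^2\mu}{1-\mu}\leq(b+o(1))\log n.
\end{equation}
The next lemma says that a record sees the likelihood ratio \eqref{eq.lr} as a product of the same form, but with only a fraction $\gamma$ of this energy.

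\begin{lemma}
\label{lem.record}
For every linear sketch of rate $\gamma$, there exist a record $R$ and a symmetric matrix $M=M(R)$, with zero diagonal and entries in $[-\tau,\tau]$, for which the following holds.
Let $M_i$ be the $i$th row of $M$, and let $\QQ_i$ be the law on $(R,\sigma)$ whose density with respect to $\PP$ is
\[
L_i:=\prod_{j\neq i}(1+\sigma_{ij}M_{ij}).
\]
Then, uniformly over sketches,
\begin{itemize}
\item[(i)]
the total variation distance between $\QQ_i$ and the $\PP_i$-law of $(R,\sigma)$ is $o(1)$ on average over $i$,
\item[(ii)]
$\frac1n\sum_i\E\|M_i\|^2\leq(\gamma b+o(1))\log n$, and
\item[(iii)]
$\sum_{i\neq k}\E\langle M_i,M_k\rangle^2=O(n\log^2n)$.
\end{itemize}
\end{lemma}

The obstacle is that conditioning on $S$ makes the entries of $\xi$ dependent.
For dense graphs, we weaken the dependence by revealing a few random entries, following the pinning method of~\cite{Mo,RT}.
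For sparse graphs, we reveal the edges that $S$ nearly determines, using a greedy partition from~\cite{GPW,KZ}.
In both cases, we use that $S$ is the sketch of a graph, so $H(S|\Omega)\leq\gamma Nh(\mu)$.

\begin{proof}[Proof of Lemma~\ref{lem.record}]
\textbf{Case I: $\mu\geq n^{-1/2}$.}
Put $s:=\tau^2$, which is $O(n^{-1/2}\log n)$ by \eqref{eq.energy}.
Use $U$ to draw a set $K_t$ that contains each pair independently with probability $t$, and define
\[
R_t:=(\Omega,S,K_t,\xi_{K_t}),
\qquad
F(t):=\sum_eH(\xi_e|R_t).
\]
The function $F$ is nonincreasing with values in $[0,Nh(\mu)]$, and so
\[
\int_0^{1/\log n}(F(t)-F(t+s))\,dt\leq sNh(\mu).
\]
Choose $t\leq1/\log n$ such that $F(t)-F(t+s)\leq sNh(\mu)\log n$.
Put $R:=R_t$ and $M:=\E[Z|R]$, where $Z$ is viewed as a symmetric matrix with zero diagonal.

Given $\Omega$ and $K_t$, the pair $(S,\xi_{K_t})$ is a linear function of $\xi$ with entropy at most $(\gamma N+|K_t|)h(\mu)$.
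Lemma~\ref{lem.variance} then gives $\sum_e\E M_e^2\leq(\gamma+t)N\,\E Z_e^2$, and (ii) follows from \eqref{eq.energy}.
For (iii), the convexity of the Schatten $4$-norm gives
\[
\sum_{i,k}\E\langle M_i,M_k\rangle^2=\E\tr M^4\leq\E\tr Z^4\leq2n^3(\E Z_e^2)^2+n^2\E Z_e^4=O(n\log^2n).
\]

For (i), we use a comparison with erasures from~\cite{PW}.
Let $\Lambda$ be the channel that turns the bit $\xi_e$ into a sign with mean $Z_e$.
Since $|Z_e|\leq\tau$, it factors through a binary symmetric channel of correlation $\tau$, which contracts relative entropy $D$ by the factor $\tau^2=s$~\cite{AG}.
Now compare two laws on a collection of variables, one of which is an output of $\Lambda$.
Applying the chain rule with that output last bounds their divergence by $1-s$ times the divergence with the output deleted, plus $s$ times the divergence with the output replaced by its input.
Doing this for each coordinate in turn shows that any laws $\nu,\nu'$ on $\{0,1\}^m$ satisfy
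\begin{equation}
\label{eq.erasure}
D(\nu\Lambda^{\otimes m}\,\|\,\nu'\Lambda^{\otimes m})\leq\E_JD(\nu_J\|\nu'_J),
\end{equation}
where $J$ contains each coordinate independently with probability $s$, and subscripts denote marginals.

Let $\nu$ be the law of $\xi$ given $R$, and let $\nu'$ be the product of its one-coordinate marginals.
Given $R$, the vector $(\sigma_{ij})_{j\neq i}$ is obtained by applying $\Lambda$ to the $i$th row of a sample from $\nu$ under $\PP_i$, and of a sample from $\nu'$ under $\QQ_i$.
Let $J$ be an independent set of pairs sampled at rate $s$, and let $J_i$ consist of its members that contain $i$.
Each member of $J$ lies in exactly two of the $J_i$.
Restricting $\PP_i$ to $(R,\sigma)$, we obtain from \eqref{eq.erasure} and Shearer's inequality that
\[
\sum_iD(\PP_i\|\QQ_i)\leq\E\sum_iD(\nu_{J_i}\|\nu'_{J_i})\leq2\,\E D(\nu_J\|\nu'_J)=2\big(sF(t)-H(\xi_J|R,J)\big).
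\]
The set $J\setminus e$ is independent of the event $\{e\in J\}$, and $K_t\cup J$ is sampled at a rate of at most $t+s$.
The chain rule therefore gives
\[
H(\xi_J|R,J)\geq s\sum_eH(\xi_e|R,J\setminus e,\xi_{J\setminus e})\geq sF(t+s).
\]
Since $h(\mu)=O(\mu\log n)$ and $sn\mu=O(\log n)$, we conclude that
\[
\frac1n\sum_iD(\PP_i\|\QQ_i)\leq s^2nh(\mu)\log n=O(s\log^3n)=o(1).
\]
Pinsker's inequality now gives (i).

\medskip
\noindent\textbf{Case II: $\mu<n^{-1/2}$.}
Put $\kappa:=1/\log^2n$, identify $\xi$ with its set of edges, and let $\lambda$ denote its law.
Fix a value of $(\Omega,S)$, and let $\mathcal C_1$ be the set of all $\xi$ that are consistent with it.
While $\mathcal C_m$ is nonempty, choose an inclusion-maximal set $T_m$ of pairs such that
\begin{equation}
\label{eq.core}
\lambda(\xi\supseteq T_m\,|\,\mathcal C_m)\geq\kappa^{|T_m|}.
\end{equation}
(The empty set satisfies this inequality.)
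Then put $\mathcal D_m:=\{\xi\in\mathcal C_m:\xi\supseteq T_m\}$ and $\mathcal C_{m+1}:=\mathcal C_m\setminus\mathcal D_m$.
The sets $\mathcal D_m$ partition $\mathcal C_1$.
Let $R$ consist of $\Omega$, $S$, and the index $m$ for which $\xi\in\mathcal D_m$.
Write $T:=T_m$ and put $M_e:=-\tau1_{\{e\in T\}}$.
By maximality,
\begin{equation}
\label{eq.spread}
\PP\{\xi\supseteq T'|R\}\leq\kappa^{|T'|}
\qquad\text{for every }T'\text{ disjoint from }T.
\end{equation}

Put $r_m:=\lambda(\mathcal C_m)/\lambda(\mathcal C_1)$.
The left side of \eqref{eq.core} is at most $\mu^{|T_m|}/\lambda(\mathcal C_m)$, and so
\[
|T_m|\log\frac\kappa\mu\leq\log\frac1{\lambda(\mathcal C_1)}+\log\frac1{r_m}.
\]
The first term on the right has mean $H(S|\Omega)$.
Given $(\Omega,S)$, the second has mean $\sum_m(r_m-r_{m+1})\log(1/r_m)\leq\int_0^1\log(1/r)\,dr=1$.
Since $h(\mu)=(1+o(1))\mu\log(\kappa/\mu)$, we get $\E|T|\leq(\gamma+o(1))N\mu+o(1)$.
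As $\sum_i\|M_i\|^2=2\tau^2|T|$, this and \eqref{eq.energy} give (ii).

For $i\neq k$, the product $\langle M_i,M_k\rangle$ is nonnegative and at most $\tau^2$ times the number of common neighbors of $i$ and $k$ in $\xi$.
That number is binomial with mean at most $n\mu^2<1$, so its second moment is at most $2n\mu^2$.
Thus $\E\langle M_i,M_k\rangle^2\leq2\tau^4n\mu^2=O((\log^2n)/n)$, which gives (iii).

For (i), let $\xi'$ be a conditionally independent copy of $\xi$ given $R$, and define $Z'$ accordingly.
We have $Z_e=Z'_e=M_e$ on $T$ and $M_e=0$ elsewhere.
Expanding the square of the likelihood ratio on $(R,\sigma)$ and averaging over $\sigma$ therefore gives
\[
1+\chi^2(\PP_i\|\QQ_i)=\E\prod_{j:\,ij\notin T}(1+Z_{ij}Z'_{ij})
\leq e^{4n\tau^2\mu^2}\,\E\prod_{j:\,ij\notin T}(1+\tau^2\xi_{ij}\xi'_{ij}).
\]
Expand the last product and apply \eqref{eq.spread} to $\xi'$.
This bounds its expectation by $\E\prod_{j\neq i}(1+\tau^2\kappa\xi_{ij})\leq e^{n\tau^2\mu\kappa}$.
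Both exponents are $o(1)$ by \eqref{eq.energy}, and (i) follows.
\end{proof}

What remains is a truncated second moment argument, which shows that the neutral vertex is hidden among the $n$ candidates.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Part (a) is Lemma~\ref{lem.upper}.
If $np/\log n\to\infty$, then \eqref{eq.theta} gives $\theta\to0$, and hence $\tau_0=0$.

For (b), our estimates will be uniform over sketches and decoders, so we may condition on their randomness and treat them as deterministic.
Take $R$ and $M$ from Lemma~\ref{lem.record}.
By the hypothesis on $\gamma$, we may fix $\eta\in(0,\frac12)$ such that
\[
w:=1-\frac{\sqrt{\tau_0}}2-\frac{\gamma b(1+\tau_0^2)}{2(1-2\eta)}>0.
\]
Define
\[
\mathcal W_i:=\big\{(1+\tau^2)\|M_i\|^2\leq2(1-2\eta)\log n\big\},
\qquad
X:=\frac1n\sum_iL_i1_{\{L_i\leq n^{1-\eta}\}}.
\]
Markov's inequality, Lemma~\ref{lem.record}(ii) and Lemma~\ref{lem.neutral} together give
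\[
\frac1n\sum_i\PP_i(\mathcal W_i\cap\mathcal F)\geq\frac w2-o(1).
\]
By \eqref{eq.split}, the event $\mathcal F$ is determined by $(R,\sigma,\zeta)$.
The law of $\zeta$ given $(R,\sigma)$ is the same under $\PP$ and every $\PP_i$, and so $\rho:=\PP(\mathcal F|R,\sigma)$ also equals $\PP_i(\mathcal F|R,\sigma)$.
Lemma~\ref{lem.record}(i) then gives
\begin{equation}
\label{eq.transfer}
\frac1n\sum_i\E_{\QQ_i}[\rho\,1_{\mathcal W_i}]\geq\frac w2-o(1).
\end{equation}

Under $\QQ_i$ and given $R$, the variable $\log L_i$ is a sum of independent terms.
Its variance is $O(\|M_i\|^2)$ since $\tau_0<1$, and its mean is
\[
\sum_j\sum_{m\geq1}\frac{M_{ij}^{2m}}{2m(2m-1)}\leq\frac{1+\tau^2}{2}\|M_i\|^2.
\]
By Chebyshev's inequality, $\QQ_i(\mathcal W_i\cap\{L_i>n^{1-\eta}\})=O(1/\log n)$.
Thus \eqref{eq.transfer} implies $\E[X\rho]\geq w/2-o(1)$.

Next, we bound $\E X^2$.
For $i\neq k$, averaging over the other labels first gives
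\[
\E[L_iL_k|R]=\E\bigg[(1+\sigma_{ik}M_{ik})^2\prod_{j\neq i,k}(1+\sigma_{ik}M_{ij}M_{kj})\,\bigg|\,R\bigg]\leq(1+\tau^2)e^{|\langle M_i,M_k\rangle|}.
\]
Call $(i,k)$ exceptional if $i=k$ or $|\langle M_i,M_k\rangle|>1/\log n$.
By Lemma~\ref{lem.record}(iii), the expected number of exceptional pairs is $O(n\log^4n)$.
Because of the truncation, each contributes at most $n^{1-\eta}\E[L_k|R]=n^{1-\eta}$ to $n^2\E[X^2|R]$.
Consequently,
\[
\E X^2\leq(1+\tau^2)e^{1/\log n}+O(n^{-\eta}\log^4n)\leq2+o(1).
\]
Finally, Cauchy--Schwarz gives
\[
\PP(\mathcal F)=\E\rho\geq\E\rho^2\geq\frac{(\E[X\rho])^2}{\E X^2}\geq\frac{w^2}{8}-o(1).
\qedhere
\]
\end{proof}

\section{Discussion}

At superlogarithmic degree, Theorem~\ref{thm.main} gives the exact exchange rate between signal and the size of a linear sketch: doubling $c$ halves the optimal rate.
Hashing a random sample of pairs attains this rate.
Corollary~\ref{cor.hamming} shows that the lower bound does not extend to nonlinear encoders, even local ones.
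These results concern storage, and they do not bound the running time of a decoder.

Several questions remain.
In the logarithmic regime, our bounds differ by a constant factor when $\alpha<3\beta$, and we prove no lower bound when $\alpha\geq3\beta$.
Beyond that point, the noise $\xi$ has too few edges to cancel the signal at a vertex, so a different decomposition seems necessary.
Is the optimal rate $2/(\sqrt\alpha-\sqrt\beta)^2$ throughout the exact recovery region?
Next, our lower bound uses independent labels.
The exactly balanced model of~\cite{MX} would call for two neutral vertices with opposite labels.
We also show only that failure has probability bounded away from zero, and hiding many neutral vertices might show that this probability tends to $1$.
Finally, Lemma~\ref{lem.variance} makes no reference to graphs, so it may yield sharp sketching thresholds for other inference problems with binary data.

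\end{document}
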